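# Stress Concentration in Locking Materials: Penalty Limits and Isothermic Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stress in a variational–hemivariational contact problem for an elastic material whose deviatoric strain is bounded by the von Mises locking criterion. The displacements given by the generalized penalty method are known to converge, but the stresses are bounded only in $L^1$. We assume square integrable loads and a Lipschitz, strongly monotone elasticity operator which is locally Lipschitz in the space variable. We prove that the displacement is locally of class $H^2$. For every limit of the penalty stresses, the absolutely continuous part alone satisfies the constitutive law and the equilibrium equation in the body, and the singular part is divergence free. In three dimensions, a smooth interior surface which carries the singular part with density bounded from below must be isothermic. Conversely, every real-analytic isothermic surface occurs in this way, near any given point, in some problem with smooth data. For a completely clamped body there is no concentration: the boundary value problem has exactly one solution with integrable stress, and the penalty stresses converge to this stress weakly as measures.

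**Keywords** Locking material · Variational–hemivariational inequality · Penalty method · Lagrange multiplier · Stress concentration · Isothermic surface

**Mathematics Subject Classification** 49J40 · 74G40 · 74M15 · 35B65 · 53A05

## 1 Introduction

A locking material, in the sense of Prager [11], responds elastically until some measure of the strain reaches a threshold. It then supports additional stress with no further growth of that measure. For the von Mises criterion, the displacement $u$ and the stress $\sigma$ of a body $\Omega\subset\mathbb R^d$ satisfy

$$\sigma=\mathcal A\varepsilon(u)+\frac{\mu}{k}\,\varepsilon^D(u),\qquad |\varepsilon^D(u)|\le k,\qquad \mu\ge0,\qquad \mu\,\big(k-|\varepsilon^D(u)|\big)=0,\tag{1}$$

$$\operatorname{Div}\sigma+f_0=0.\tag{2}$$

Here $\mathcal A$ is the elasticity operator, $\varepsilon^D(u)$ is the deviator of the linearized strain, and $\mu$ is an unknown multiplier.

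Eliminating $\sigma$ leads to a well-posed variational inequality for $u$, see [9]. Recovering $\sigma$ is much harder. Demengel [4] and Demengel and Suquet [5] obtained the stress of a locking material as a bounded measure. Rodrigues and Santos [13,14] construct multipliers for constraints of this type in the dual of $L^\infty$, and the survey [13] notes that further properties are unknown outside the scalar case. For scalar gradient constraints, integrability results go back to Brézis [3]; see also [6].

We work with the contact model of Sofonea [16]. The body is clamped on a part $\Gamma_1$ of its boundary, loaded on $\Gamma_2$, and in frictionless contact on $\Gamma_3$. With the notation of Sect. 2, the model reads as follows.

**Problem $\mathcal Q$.** *Find $u\in K$ such that*

$$\int_\Omega\mathcal A\varepsilon(u)\cdot\varepsilon(v-u)\,dx+\Phi(u,v)\ge\langle f,v-u\rangle\qquad\forall\,v\in K.\tag{3}$$

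The set $K$ contains the constraints $|\varepsilon^D(v)|\le k$ in $\Omega$ and $v_\nu\le g$ on $\Gamma_3$, and $\Phi$ collects the other contact terms. Xiao and Sofonea [18] penalize both constraints, using perturbed thresholds $k_n$ and $g_n$. The stress in their approximate problem is

$$\sigma_n=\mathcal A\varepsilon(u_n)+\tau_n,\qquad \tau_n=\frac1{\lambda_n}\Big(1-\frac{k_n}{|\varepsilon^D(u_n)|}\Big)^+\varepsilon^D(u_n).\tag{4}$$

**Problem $\mathcal Q_n$.** *Find $u_n\in V$ such that, for all $v\in V$,*

$$\int_\Omega\sigma_n\cdot\varepsilon(v-u_n)\,dx+\frac1{\lambda_n}\int_{\Gamma_3}p_\nu(u_{n\nu}-g_n)(v_\nu-u_{n\nu})\,da+\Phi(u_n,v)\ge\langle f,v-u_n\rangle.\tag{5}$$

They prove that $u_n\to u$. This leaves open what happens to $\sigma_n$, and whether any stress field satisfies (1)–(2) together with $u$.

We have two aims, which we pursue under one additional assumption: $\mathcal A$ is locally Lipschitz in the space variable. The first aim is to recover the stress. We show that $u\in H^2_{\rm loc}$ (Theorem 9). We then show that the absolutely continuous part of any limit of $\{\sigma_n\}$ solves (1)–(2) in $\Omega$, so the singular part exchanges no force with the interior of the body (Theorem 11). For a completely clamped body, this gives existence and uniqueness of a solution with integrable stress, and the convergence of $\{\sigma_n\}$ to that stress as measures (Corollary 15).

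The second aim is to find the surfaces on which the stress of a three-dimensional body can concentrate. The answer is a class from classical differential geometry. A smooth interior surface carrying stress with density bounded from below is *isothermic*, that is, it has conformal curvature-line coordinates (Theorem 12). Conversely, a small piece of any real-analytic isothermic surface carries the limit stress of some Problem $\mathcal Q$ with smooth data (Theorem 17). Away from umbilics, quadrics, surfaces of revolution and surfaces of constant mean curvature are isothermic, but a generic surface is not.

The closest earlier result is that of Beck, Bulíček, Málek and Süli [2]. For limiting strain models, they show by a renormalization argument that the regular part of the stress is in equilibrium. There, the whole strain is a bounded, smooth and strictly monotone function of the stress. In (1), the strain does not determine the stress, and the volumetric strain is unconstrained. The latter is the main obstacle in the proof of Theorem 9.

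We also use the structure theorems for divergence-free measures from [1,7] and the commutator lemma of DiPerna and Lions [8]. The description of isothermic surfaces by quadratic differentials, and its interpretation as the equilibrium of a membrane, are known [10,12,15]. What we prove is that the locking law forces a concentrated stress to be such a membrane, and that all analytic membranes of this kind appear locally.

Section 2 collects the assumptions and the known results which we need. Section 3 contains the regularity, splitting and rigidity theorems. Section 4 treats particular cases, including the clamped body. Section 5 constructs contact problems with a prescribed concentration surface.

## 2 Preliminaries

Let $d\in\{2,3\}$, and let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary $\Gamma$ and outer normal $\nu$. The measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$ partition $\Gamma$, and $\Gamma_1$ has positive measure. We put $\Gamma'=\overline{\Gamma_2\cup\Gamma_3}$. The space of symmetric tensors is $\mathbb S^d$, and $\mathbb S^d_0$ is its trace-free subspace. Euclidean products and norms are written "$\cdot$" and $|\cdot|$. The Hausdorff measure $\mathcal H^2$ restricted to a set $S$ is written $\mathcal H^2\llcorner S$. We set $v_\nu=v\cdot\nu$ and

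$$V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_1\},\qquad K=\{v\in V:\ |\varepsilon^D(v)|\le k\text{ in }\Omega,\ v_\nu\le g\text{ on }\Gamma_3\},$$

$$\langle f,v\rangle=\int_\Omega f_0\cdot v\,dx+\int_{\Gamma_2}f_2\cdot v\,da,\qquad \Phi(u,v)=\int_{\Gamma_3}F(v_\nu^+-u_\nu^+)\,da+j^0(u;v-u).$$

Here $j^0$ is the Clarke directional derivative of $j(v)=\int_{\Gamma_3}j_\nu(v_\nu)\,da$.

The hypotheses of [18] are the following.

$$\begin{cases}\mathcal A:\Omega\times\mathbb S^d\to\mathbb S^d\text{ is measurable in }x,\text{ with }\mathcal A(\cdot,0)\in L^2.\text{ Uniformly in }x,\\ \mathcal A(x,\cdot)\text{ is Lipschitz and strongly monotone with constant }m_{\mathcal A}>0.\end{cases}\tag{6}$$

$$k,g>0,\qquad f_0\in L^2(\Omega)^d,\qquad f_2\in L^2(\Gamma_2)^d,\qquad 0\le F\in L^2(\Gamma_3).\tag{7}$$

$$\begin{cases}j_\nu(x,s)\text{ is measurable in }x\text{ and locally Lipschitz in }s;\\ j_\nu(x,\cdot)\text{ or }-j_\nu(x,\cdot)\text{ is Clarke regular};\\ j_\nu(\cdot,s_0(\cdot))\in L^1(\Gamma_3)\text{ for some }s_0\in L^2(\Gamma_3);\qquad |\partial j_\nu(x,s)|\le c_0+c_1|s|;\\ j_\nu^0(x,s_1;s_2-s_1)+j_\nu^0(x,s_2;s_1-s_2)\le\alpha_j|s_1-s_2|^2,\quad 0\le\alpha_j\|\gamma\|^2<m_{\mathcal A}.\end{cases}\tag{8}$$

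$$\begin{cases}p_\nu(x,s)\ge0\text{ is measurable in }x,\text{ uniformly Lipschitz and nondecreasing in }s,\\ \text{and vanishes exactly for }s\le0;\qquad 0<\lambda_n\to0,\quad 0<k_n\to k,\quad 0<g_n\to g.\end{cases}\tag{9}$$

In (8), $\gamma:V\to L^2(\Gamma_3)^d$ is the trace operator, and $\|v\|_V=\|\varepsilon(v)\|_{L^2}$. Our additional assumption is that, for each compact $Z\subset\Omega$,

$$|\mathcal A(x,\varepsilon)-\mathcal A(y,\varepsilon)|\le L_Z|x-y|(1+|\varepsilon|)\qquad\forall\,x,y\in Z,\ \varepsilon\in\mathbb S^d.\tag{10}$$

It holds for every homogeneous material. The only property of $\Phi$ which we use follows from (7) and (8):

$$|\Phi(u,v)|\le C(1+\|u\|_V)\|v-u\|_{L^2(\Gamma_3)^d}.\tag{11}$$

**Theorem 1** ([16], [18, Theorems 15 and 16]) *Under (6)–(9), Problems $\mathcal Q$ and $\mathcal Q_n$ have unique solutions $u$ and $u_n$, and $u_n\to u$ in $V$.*

Elements of $K$ need not be Lipschitz, but the following substitute is available.

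**Lemma 2** *Each $v\in K$ is continuous in $\Omega$, and $|v|\le C\operatorname{dist}(\cdot,\Gamma)$ on each compact subset of $\overline\Omega\setminus\Gamma'$.*

*Proof* Extended by zero, $v$ belongs to $H^1_{\rm loc}(\mathbb R^d\setminus\Gamma')^d$ and solves the elliptic system

$$\Delta v+\Big(1-\frac2d\Big)\nabla\operatorname{div}v=2\operatorname{Div}\varepsilon^D(v).\tag{12}$$

By interior estimates, $v\in W^{1,p}_{\rm loc}$ for all $p<\infty$, so $v$ is continuous.

Let $w=\zeta v$ with $\zeta\in C_c^\infty(\mathbb R^d\setminus\Gamma')$. Then $\varepsilon^D(w)$ is bounded, and (12) for $w$ gives $\nabla w\in BMO(\mathbb R^d)$, see [17]. Let $x\in\Omega$ be at a small distance $\delta$ from $\Gamma$. Since $w$ vanishes on a fixed fraction of $B_{2\delta}(x)$, the mean of $\nabla w$ over this ball is bounded independently of $x$. The John–Nirenberg and Morrey inequalities now give $|w(x)|\le C\delta$. □

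From now on, $u$ is the solution of Problem $\mathcal Q$, and

$$\varepsilon=\varepsilon(u),\qquad e=\frac1k\varepsilon^D(u),\qquad t=\operatorname{div}u,\qquad G=\mathcal A\varepsilon(u),\qquad L(v)=\int_\Omega(f_0\cdot v-G\cdot\nabla v)\,dx.$$

Fix a radial mollifier $\rho\in C_c^\infty(B_1)$ which is positive on $\overline B_{1/2}$ and is the square of a smooth function. Then $|\nabla\rho|^2\le C\rho$. We write $\rho_r=r^{-d}\rho(\cdot/r)$ and $\bar v_r=\rho_r*v$.

For a finite $\mathbb S^d_0$-valued measure $\tau$ on $\Omega$, we write $\tau=\xi m$, where $m=|\tau|$ and $\xi$ is a Borel field with $|\xi|=1$. Since $|e|\le1$,

$$\beta_r(x):=1-\xi(x)\cdot\bar e_r(x)\ \ge\ \frac12\int\rho_r(x-y)\,|e(y)-\xi(x)|^2\,dy.\tag{13}$$

**Definition 3** Such a measure $\tau$ is a *locking stress* if

$$\int_\Omega\nabla v\cdot d\tau=L(v)\qquad\forall\,v\in C_c^\infty(\Omega)^d,\tag{14}$$

$$\lim_{r\to0}\int_Z\beta_r\,dm=0\qquad\text{for each compact }Z\subset\Omega.\tag{15}$$

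This is a local form of the relaxed law, in the spirit of [5]. Condition (14) is (2) for $\sigma=G+\tau$. For integrable $\tau$, dominated convergence shows that (15) is equivalent to (1) with $\mu=|\tau|$.

We need two further results from the literature.

**Theorem 4** ([7, Theorem 1.1], [1, Corollary 1.4 and Theorem 1.5]) *Let $\vartheta$ be a divergence-free $\mathbb S^3_0$-valued measure on an open subset of $\mathbb R^3$.*

(a) *The tensor $d\vartheta/d|\vartheta|$ has zero determinant almost everywhere for the singular part of $|\vartheta|$.*

(b) *We have $|\vartheta|\ll\mathcal H^2$. There is a $2$-rectifiable set $R$ such that $r^{-2}|\vartheta|(B_r(x))\to0$ for $|\vartheta|$-a.e. $x\notin R$, and $\vartheta\llcorner R=T\,\mathcal H^2\llcorner R$. Here $T\ne0$ and $TN=0$, where $N$ is the approximate normal of $R$.*

The hypothesis of [1] is that no nonzero admissible tensor has a kernel meeting every plane through the origin nontrivially. It holds because nonzero elements of $\mathbb S^3_0$ have rank at least two.

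**Lemma 5** ([8, Lemma II.1]) *If $a\in H^1_{\rm loc}(\Omega;\mathbb S^d)$ and $w\in L^\infty(\Omega)$, then*

$$a\nabla\bar w_r-\rho_r*\operatorname{Div}(wa)\to-w\operatorname{Div}a\quad\text{in }L^1_{\rm loc}(\Omega)^d.$$

We now turn to surfaces. Let $S\subset\mathbb R^3$ be a smooth embedded surface with local unit normal $N$.

**Definition 6** The surface $S$ is *isothermic* if near each point it has a conformal parametrization in which the second fundamental form is diagonal. A *membrane stress* on $S$ is an $\mathbb S^3_0$-valued Radon measure $T$ on $S$ with $TN=0$. It is *self-equilibrated* if $\int\nabla v\cdot dT=0$ for all $v\in C_c^\infty(S)^3$.

Only tangential derivatives of $v$ enter this integral. We identify a tensor field $T$ on $S$ with the measure $T\mathcal H^2\llcorner S$. For a conformal parametrization $X(y_1,y_2)$, we write $X_i=\partial_iX$ and $\Lambda=|X_1|^2=|X_2|^2$. The next statement is classical [10,12,15], and we include its short proof.

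**Proposition 7** (a) *A self-equilibrated membrane stress is the real part of a holomorphic quadratic differential. In particular, it is smooth, and on a connected surface it is zero if it vanishes on a nonempty open set.*

(b) *The surface $S$ is isothermic if and only if, near each point, it carries a nowhere vanishing self-equilibrated membrane stress. In conformal curvature-line coordinates, one such stress is $T=\Lambda^{-2}(X_1\otimes X_2+X_2\otimes X_1)$.*

*Proof* In conformal coordinates, write

$$T=\Lambda^{-2}\big[p\,(X_1\otimes X_1-X_2\otimes X_2)+q\,(X_1\otimes X_2+X_2\otimes X_1)\big],$$

where $p,q$ are measures. This is the tensor associated with $\operatorname{Re}\big((p-iq)(dy_1+i\,dy_2)^2\big)$. The Gauss formulas give

$$\partial_1\frac{X_1}{\Lambda}-\partial_2\frac{X_2}{\Lambda}=\frac{\mathrm{II}_{11}-\mathrm{II}_{22}}{\Lambda}N,\qquad \partial_1\frac{X_2}{\Lambda}+\partial_2\frac{X_1}{\Lambda}=\frac{2\,\mathrm{II}_{12}}{\Lambda}N.$$

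Integrating by parts with $da=\Lambda\,dy$, we see that $T$ is self-equilibrated if and only if

$$\partial_1p+\partial_2q=0,\qquad\partial_1q-\partial_2p=0,\qquad p\,(\mathrm{II}_{11}-\mathrm{II}_{22})+2q\,\mathrm{II}_{12}=0.\tag{16}$$

By Weyl's lemma, the first two equations say that $p-iq$ is holomorphic. This proves (a). Where $p-iq\ne0$, a holomorphic change of coordinates makes $p=0$ and $q=1$. For these values, (16) reduces to $\mathrm{II}_{12}=0$, which proves (b). □

## 3 Main Results

We first identify the limits of the penalty stresses.

**Proposition 8** *Assume (6)–(9). Then $\{\tau_n\}$ is bounded in $L^1(\Omega;\mathbb S^d_0)$, and each of its weak-$*$ limit points in the space of measures on $\Omega$ is a locking stress. In particular, locking stresses exist.*

*Proof* Let $v\in K$ and $\alpha_n=\min\{k_n/k,g_n/g\}$, so that $\alpha_n\to1$. Test (5) with $\alpha_nv$. The boundary penalty term is nonpositive, and $\tau_n\cdot\varepsilon(u_n)\ge k_n|\tau_n|$. By (11) and Theorem 1,

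$$\int_\Omega\big(k_n|\tau_n|-\alpha_n\tau_n\cdot\varepsilon^D(v)\big)\,dx\le C\|u_n-\alpha_nv\|_V,\tag{17}$$

with $C$ independent of $n$ and $v$. The integrand is nonnegative. Taking $v=0$ gives the $L^1$ bound. Testing (5) with $u_n\pm v$ gives

$$\int_\Omega\sigma_n\cdot\nabla v\,dx=\langle f,v\rangle\qquad\text{for all }v\in V\text{ vanishing on }\Gamma_3.\tag{18}$$

Since $\mathcal A\varepsilon(u_n)\to G$ in $L^2$, every limit point $\tau$ satisfies (14).

Let $Z\subset\Omega$ be compact, and let $\eta\in C_c^\infty(\Omega;[0,1])$ equal $1$ near $Z$. By Lemma 2, $\delta_r=\sup|\nabla\eta||\bar u_r-u|\to0$. The field

$$v=\frac{k}{k+\delta_r}\big(u+\eta(\bar u_r-u)\big)$$

belongs to $K$, is smooth near $Z$, and tends to $u$ in $V$ as $r\to0$. Multiply the integrand of (17) by a continuous cutoff which equals $1$ on $Z$ and is supported in the interior of $\{\eta=1\}$. Lower semicontinuity of the total variation yields

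$$k\int_Z\Big(1-\frac{k}{k+\delta_r}\,\xi\cdot\bar e_r\Big)\,dm\le C\|u-v\|_V.$$

Letting $r\to0$ proves (15). □

The remaining proofs in this section are local and use no boundary condition. Their starting point is that the convergence in (15) always has a quadratic rate.

**Theorem 9** *Assume (6)–(10). Then $u\in H^2_{\rm loc}(\Omega)^d$. Moreover, for each locking stress $\tau$ and each compact $Z\subset\Omega$, there is $C>0$ such that*

$$\int_Z\beta_r\,dm\le Cr^2\qquad\text{for all small }r>0.\tag{19}$$

*Proof* Let $\eta=\zeta^4$, where $\zeta\in C_c^\infty(\Omega;[0,1])$ equals $1$ on $Z$. Then $|\nabla\eta|+|\nabla^2\eta|\le C\sqrt\eta$. For small $r$, put

$$D_r(x)=\int\rho_r(x-y)|\varepsilon(y)-\varepsilon(x)|^2dy,\qquad E(r)=\int\eta\beta_r\,dm+\int\eta D_r\,dx.$$

The function $E$ is bounded. We prove that $E(r)\le Cr^2$ in four steps.

(i) *The energy identity.* Take $v=\eta(\bar u_s-\bar u_r)$ in (14) and let $s\to0$. We have $\xi\cdot\nabla\bar u_s=k(1-\beta_s)$, and $\bar u_s\to u$ locally uniformly and in $H^1_{\rm loc}$. Therefore (15) gives

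$$k\int\eta\beta_r\,dm+\int\eta G\cdot(\varepsilon-\bar\varepsilon_r)\,dx=\int(G\nabla\eta-\eta f_0)\cdot(\bar u_r-u)\,dx+\int\xi\nabla\eta\cdot(\bar u_r-u)\,dm.\tag{20}$$

For a function $a$, write $\delta a=a(x)-a(y)$ and $a^\sharp=\frac12(a(x)+a(y))$. By symmetry, the second integral in (20) equals

$$\frac12\iint\rho_r(x-y)\,\big(\eta^\sharp\,\delta G+G^\sharp\,\delta\eta\big)\cdot\delta\varepsilon\,dx\,dy.$$

For $|x-y|\le r$, assumptions (6) and (10) give

$$\delta G\cdot\delta\varepsilon\ge m_{\mathcal A}|\delta\varepsilon|^2-Cr(1+|\varepsilon(y)|)|\delta\varepsilon|,$$

and also $|\delta\eta|\le Cr\sqrt{\eta^\sharp}$. Young's inequality then implies

$$\int\eta G\cdot(\varepsilon-\bar\varepsilon_r)\,dx\ge\frac{m_{\mathcal A}}4\int\eta D_r\,dx-Cr^2.\tag{21}$$

(ii) *A representation of $\bar u_r-u$.* Let $\kappa\in C_c^\infty(B_1)$ be the radial function with $\nabla\kappa(x)=-x\rho(x)$. Put $\kappa_s=s^{-d}\kappa(\cdot/s)$ and $\hat v_s=\kappa_s*v$. Then $\partial_s\rho_s=s\Delta\kappa_s$ and $|\nabla\kappa_s|\le\rho_s/s$. Using (12), we obtain

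$$\bar u_r-u=\int_0^rs\,\Delta\hat u_s\,ds,\qquad\Delta\hat u_s=2k\operatorname{Div}\hat e_s-\Big(1-\frac2d\Big)\nabla\hat t_s.\tag{22}$$

The integral converges locally uniformly at $s=0$.

The kernels $\nabla\rho_s$ and $\nabla\kappa_s$ have zero mean. Hence the Cauchy–Schwarz inequality, the bound $|\nabla\rho|^2\le C\rho$ and (13) give

$$s|\nabla\hat\varepsilon_s|+s|\nabla\bar\varepsilon_s|\le C\sqrt{D_s},\qquad |\bar e_s-\xi|+s|\nabla\hat e_s|+s|\nabla\bar e_s|\le C\sqrt{\beta_s}.$$

With $Y(s)=1+\sqrt{E(s)}/s$, it follows that

$$\big\|\sqrt\eta\,\nabla\hat\varepsilon_s\big\|_{L^2}+\big\|\sqrt\eta\,\nabla\bar\varepsilon_s\big\|_{L^2}+\int\sqrt\eta\,\Big(\frac{|\bar e_s-\xi|}{s}+|\nabla\hat e_s|+|\nabla\bar e_s|\Big)dm\le CY(s).\tag{23}$$

Insert (22) into (20). By (21) and (23),

$$E(r)\le Cr^2+C\int_0^rs\,\big(Y(s)+|I_s|\big)\,ds,\qquad I_s=\int\xi\nabla\eta\cdot\nabla\hat t_s\,dm.\tag{24}$$

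(iii) *The volumetric term satisfies $|I_s|\le CY(s)$.* Estimate (23) does not control $\nabla\hat t_s$ with respect to $m$, so we use the equilibrium equation twice more. First, (14) with $v=\hat t_s\nabla\eta$ gives

$$I_s=L(\hat t_s\nabla\eta)-J_s,\qquad J_s=\int\hat t_s\;\xi\cdot\nabla^2\eta\,dm,$$

and $|L(\hat t_s\nabla\eta)|\le CY(s)$ by (23).

Next, take $v=(\bar e_s\cdot\nabla^2\eta)\,\bar e_s\hat u_s$. On the support of $\eta$, the fields $\bar e_s$ and $\hat u_s$ are bounded uniformly in $s$. Thus

$$\nabla v=(\bar e_s\cdot\nabla^2\eta)\,\bar e_s\nabla\hat u_s+O\big(1+\sqrt\eta\,|\nabla\bar e_s|\big).$$

In particular, $|L(v)|\le C\|v\|_{H^1}\le CY(s)$. Since $|\nabla\hat u_s|\le C/s$, replacing $\bar e_s$ by $\xi$ in the leading term causes an error of at most $C\sqrt\eta\,|\bar e_s-\xi|/s$. So (14) and (23) imply

$$\Big|\int(\xi\cdot\nabla^2\eta)\;\xi\cdot(\xi\nabla\hat u_s)\,dm\Big|\le CY(s).$$

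The tensor $\xi^2$ is symmetric and has trace one. Therefore

$$\xi\cdot(\xi\nabla\hat u_s)=\xi^2\cdot\hat\varepsilon_s=k\,\xi^2\cdot\hat e_s+\frac1d\,\hat t_s.$$

As $\hat e_s$ is bounded, we obtain $|J_s|\le CY(s)$, and the claim follows.

(iv) *Conclusion.* Let $E^*(r)=\sup_{s\le r}E(s)$, which is finite. By (24) and step (iii),

$$E^*(r)\le Cr^2+Cr\sqrt{E^*(r)}.$$

Hence $E(r)\le Cr^2$, which proves (19). Now (23) shows that $\varepsilon\in H^1_{\rm loc}$. The second derivatives of $u$ are linear combinations of the first derivatives of $\varepsilon$, so $u\in H^2_{\rm loc}(\Omega)^d$. □

We record two consequences. First, $G\in H^1_{\rm loc}$ by (6) and (10), so

$$h:=\operatorname{Div}\tau=-f_0-\operatorname{Div}G\in L^2_{\rm loc}(\Omega)^d.$$

Second, put $b_r=\sqrt{\beta_{4r}}/r$. For $|x-y|\le r$, use (13) to compare both $\xi(x)$ and $\xi(y)$ with the mean of $e$ over $B_r(x)$. Together with (19), this gives

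$$|\xi(x)-\xi(y)|\le Cr\big(b_r(x)+b_r(y)\big)\quad\text{if }|x-y|\le r,\qquad\int_Zb_r^2\,dm\le C.\tag{25}$$

The next lemma bounds the logarithmic derivative of the density of $m$ in the directions in which the stress acts. The bound is uniform over all small scales.

**Lemma 10** *Under the assumptions of Theorem 9, let $\omega_r=1+\rho_r*m$. For each compact $Z\subset\Omega$ there is $C>0$ such that, for all small $r$,*

$$\int_{B_{3r}(y)}\frac{dm}{\omega_r}\le Cr^d\qquad\forall\,y\in Z,\tag{26}$$

$$\int_Z|\xi\nabla\log\omega_r|\,dm\le C.\tag{27}$$

*Proof* Cover $B_{3r}(y)$ by a bounded number of balls $B$ of radius $r/4$. On each of them $\omega_r\ge cr^{-d}m(B)$, and (26) follows.

Let $Z'\subset\Omega$ be a compact neighbourhood of $Z$. By Fubini's theorem and (26) on $Z'$, every nonnegative Radon measure $\vartheta$ satisfies

$$\int_Z\frac{\vartheta(B_r(x))}{r^d\omega_r(x)}\,dm(x)\le C\vartheta(Z').\tag{28}$$

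Since $\operatorname{Div}(\xi m)=h$,

$$\xi(x)\nabla\omega_r(x)=\bar h_r(x)+\int\big(\xi(x)-\xi(y)\big)\nabla\rho_r(x-y)\,dm(y).$$

Put $\vartheta=|h|\,dx+b_rm$ and $q_r=r\,(|\nabla\rho_r|*m)/\omega_r$. Then (25) gives

$$|\xi\nabla\log\omega_r|(x)\le C\,\frac{\vartheta(B_r(x))}{r^d\omega_r(x)}+C\,b_r(x)\,q_r(x).$$

The first term has bounded integral by (28) and (25). For the second, the bound $|\nabla\rho|^2\le C\rho$ and the Cauchy–Schwarz inequality give

$$q_r(x)^2\le C\,\frac{m(B_r(x))}{r^d\omega_r(x)}.$$

Thus $q_r$ is bounded in $L^2(Z,m)$ by (28), and so is $b_r$ by (25). This proves (27). □

Write $\tau=\tau^{\rm a}+\tau^{\rm s}$ for the Lebesgue decomposition of $\tau$.

**Theorem 11** *Assume (6)–(10), and let $\tau$ be a locking stress.*

(a) *The field $\sigma=\mathcal A\varepsilon(u)+\tau^{\rm a}\in L^1(\Omega;\mathbb S^d)$ satisfies (1) almost everywhere and (2) in the sense of distributions in $\Omega$. Moreover, $\operatorname{Div}\tau^{\rm s}=0$ in $\Omega$.*

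(b) *Let $d=3$. Then $|\tau|\ll\mathcal H^2$, and $\tau^{\rm s}$ is a pure shear: $\xi$ has eigenvalues $\pm1/\sqrt2$ and $0$ at $|\tau^{\rm s}|$-a.e. point. Let $R$ be the rectifiable set which Theorem 4 associates with $\tau^{\rm s}$. Then $\tau\llcorner R$ is tangential to $R$, and both $\tau\llcorner R$ and $\tau^{\rm s}-\tau\llcorner R$ are divergence free in $\Omega$.*

*Proof* Fix $\chi\in C_c^\infty((-2,2);[0,1])$ with $\chi=1$ on $[-1,1]$. For $\alpha\in\{0,1\}$ and $M\ge1$, let

$$\chi_r=\chi\big(M^{-1}\log(r^\alpha\omega_r)\big).$$

Let $v$ be smooth and supported in a compact set $Z\subset\Omega$. Testing $\operatorname{Div}\tau=h$ with $\chi_rv$ and using (27), we get

$$\Big|\int\chi_r\nabla v\cdot d\tau+\int\chi_r\,h\cdot v\,dx\Big|\le\frac{C_Z}{M}\,\|v\|_{L^\infty}.\tag{29}$$

(a) Take $\alpha=0$ and put $\mu=|\tau^{\rm a}|$. As $r\to0$, we have $\omega_r\to1+\mu$ Lebesgue almost everywhere, and $\omega_r\to\infty$ at $|\tau^{\rm s}|$-a.e. point. Let $r\to0$ and then $M\to\infty$ in (29). This gives $\operatorname{Div}\tau^{\rm a}=h$, which is (2), and hence $\operatorname{Div}\tau^{\rm s}=0$. By (15), $\xi=e$ almost everywhere on $\{\mu>0\}$. This is (1).

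(b) By (a), Theorem 4 applies to $\tau^{\rm s}$. It gives all the assertions except the last one.

Take $\alpha=1$. By the density theorems for rectifiable measures, $r\omega_r$ has a finite positive limit at $m$-a.e. point of $R$. It tends to zero Lebesgue almost everywhere, and also at $m$-a.e. point outside $R$. For the latter assertion we use Theorem 4(b) and the fact that $r^{-2}\int_{B_r(x)}\mu\,dy\to0$ for $\mathcal H^2$-a.e. $x$. Letting $r\to0$ and then $M\to\infty$ in (29), we obtain $\operatorname{Div}(\tau\llcorner R)=0$. □

We say that $\tau$ *concentrates along* a surface $S\subset\Omega$ if $|\tau|\ge c\,\mathcal H^2\llcorner S$ for some $c>0$. Nothing is assumed about $\tau$ away from $S$. In particular, other sheets of singular stress may accumulate on $S$.

**Theorem 12** *Assume (6)–(10) and $d=3$. If a locking stress $\tau$ concentrates along a smooth embedded surface $S\subset\Omega$, then $S$ is isothermic. Moreover, $\tau\llcorner S$ is a self-equilibrated membrane stress, so its density is the real part of a holomorphic quadratic differential.*

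*Proof* The statement is local. We work in an open set $U\Subset\Omega$ in which $S=\{z=0\}$, where $z$ is a smooth signed distance, and we put $N=\nabla z$. Up to an $\mathcal H^2$-null set, $S$ is contained in the set $R$ of Theorem 11. Hence $\xi N=0$ at $\mathcal H^2$-a.e. point of $S$.

Let $v\in C_c^\infty(U)^3$. Apply (29), with $\alpha=1$, to the field $\chi(z/r)v$. We obtain

$$\Big|\int\chi_r\,\chi(z/r)\,\nabla v\cdot d\tau\Big|\le\frac CM+\int_{\{|z|\le2r\}}|h||v|\,dx+\frac Cr\int_{W_r}\chi_r|\xi N|\,dm,\tag{30}$$

where $W_r=\operatorname{supp}v\cap\{r\le|z|\le2r\}$. Note that $m(W_r)\to0$. We claim that the last term in (30) tends to zero for fixed $M$.

Let $x\in W_r$. The set $S\cap B_{3r}(x)$ has area at least $c'r^2$. For almost every $y$ in this set, $\xi(y)N(y)=0$, and (25) gives

$$|\xi(x)N(x)|\le|\xi(x)-\xi(y)|+|N(x)-N(y)|\le Cr\big(1+b_{3r}(x)+b_{3r}(y)\big).$$

Averaging in $y$, we find

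$$\frac{|\xi N|(x)}{r}\le C\big(1+b_{3r}(x)+a_r(x)\big),\qquad a_r(x)^2=\frac1{r^2}\int_{S\cap B_{3r}(x)}b_{3r}^2\,d\mathcal H^2.$$

By its definition, $\chi_r\le\exp(2M)/(r\omega_r)$. So (26) implies $\int_{B_{3r}(y)}\chi_r\,dm\le C_Mr^2$. Fubini's theorem, the concentration hypothesis and (25) now give

$$\int_{W_r}\chi_r\,a_r^2\,dm\le C_M\int_{S\cap U}b_{3r}^2\,d\mathcal H^2\le\frac{C_M}{c}\int_{\overline U}b_{3r}^2\,dm\le C_M'.$$

By the Cauchy–Schwarz inequality, the last term in (30) is at most $C_M''\,m(W_r)^{1/2}$. This proves the claim.

Letting $r\to0$ and then $M\to\infty$ in (30) yields $\int_S\nabla v\cdot d\tau=0$. Thus $\tau\llcorner S$ is a self-equilibrated membrane stress. By Proposition 7(a), its density is smooth. The density has norm at least $c$, so it vanishes nowhere, and Proposition 7(b) applies. □

Equilibrium alone places no restriction on $S$. On any smooth surface, the divergence of a smooth membrane stress is a surface force. This force can be balanced by the jump of a piecewise smooth $\mathbb S^3_0$-valued field, because the map $\mathbb S_0^3\ni a\mapsto aN\in\mathbb R^3$ is onto. It is the locking law, through (19), that rules out such an exchange of forces.

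## 4 Relevant Particular Cases

Assumptions (6)–(10) are in force throughout this section.

**(a) The two-dimensional model.** For $d=2$, the equation $\operatorname{Div}\tau=h$ is an inhomogeneous Cauchy–Riemann system for the two components of $\tau$. Since $h\in L^2_{\rm loc}$ and $G\in H^1_{\rm loc}$, elliptic regularity gives the following result.

**Corollary 13** *If $d=2$, then $\mathcal A\varepsilon(u)+\tau\in H^1_{\rm loc}(\Omega;\mathbb S^2)$ for every locking stress $\tau$.*

**(b) Concentration away from the unclamped boundary.** Choose $\eta_\delta\in C_c^\infty(\Omega;[0,1])$ with $|\nabla\eta_\delta|\le C/\delta$ and $\eta_\delta=1$ where $\operatorname{dist}(\cdot,\Gamma)\ge\delta$. Let $v\in K$, and let $\vartheta$ be a finite $\mathbb S_0^d$-valued measure on $\Omega$ which vanishes near $\Gamma'$. By Lemma 2, $|v||\nabla\eta_\delta|$ is bounded on the support of $\vartheta$, uniformly in $\delta$. Also, $|\vartheta|(\{\operatorname{dist}(\cdot,\Gamma)\le\delta\})\to0$. Hence

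$$\lim_{\delta\to0}\ \limsup_{r\to0}\ \Big|\int\nabla(\eta_\delta\bar v_r)\cdot d\vartheta-\int\eta_\delta\,\varepsilon^D(\bar v_r)\cdot d\vartheta\Big|=0.\tag{31}$$

**Corollary 14** *Let $\tau$ be a locking stress and $w\ge0$ a bounded Borel function. If $\operatorname{Div}(w\tau)=0$ in $\Omega$ and $w\tau$ vanishes near $\Gamma'$, then $w\tau=0$. In particular, either $\tau^{\rm s}=0$ or the closure of its support meets $\Gamma'$.*

*Proof* Take $v=u$ and $\vartheta=w\tau$ in (31). The first integral is zero. By (15), the second tends to $k\int_\Omega w\,dm$, so $w\tau=0$. Theorem 11(a) allows us to apply this with $w\tau=\tau^{\rm s}$. □

**(c) The clamped body.** When $\Gamma_1=\Gamma$, the original boundary value problem can be solved with no relaxation.

**Corollary 15** *Let $\Gamma_1=\Gamma$. Then exactly one pair $(u,\sigma)\in H^1_0(\Omega)^d\times L^1(\Omega;\mathbb S^d)$ satisfies (1) almost everywhere and (2) in the sense of distributions. Its first component solves Problem $\mathcal Q$. Moreover,*

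$$\int_\Omega\sigma_n\cdot\psi\,dx\to\int_\Omega\sigma\cdot\psi\,dx\quad\forall\,\psi\in C(\overline\Omega;\mathbb S^d),\qquad\int_\Omega|\tau_n|\,dx\to\int_\Omega\mu\,dx.$$

*Proof* (i) *Existence.* Here $\Gamma'=\emptyset$, so every locking stress is integrable by Corollary 14. Proposition 8 and Theorem 11(a) provide a solution.

(ii) *Uniqueness of the displacement.* Let $(u',\sigma')$ be any solution, and put $\tau'=\sigma'-\mathcal A\varepsilon(u')$. For $v\in K$, Lemma 2 shows that $\eta_\delta v\to v$ in $V$. Testing (2) with $\eta_\delta\bar v_r$ and using (31), we get

$$\int_\Omega\tau'\cdot\varepsilon^D(v)\,dx=\int_\Omega\big(f_0\cdot v-\mathcal A\varepsilon(u')\cdot\varepsilon(v)\big)\,dx\qquad\forall\,v\in K.\tag{32}$$

By (1), $u'\in K$ and $\tau'\cdot\varepsilon^D(v-u')\le0$. So $u'$ solves (3), and $u'=u$.

(iii) *Uniqueness of the stress.* Let $\mu_1e$ and $\mu_2e$ be two locking stresses, with multipliers $\mu_1,\mu_2$ as in (1). Their average $\mu e$ is also a locking stress, and we apply Theorem 9 to it. The function $w=\mu_1-\mu_2$ satisfies $|w|\le2\mu$ and $\operatorname{Div}(we)=0$. By (23) and Fatou's lemma, $\mu|\nabla e|\in L^1_{\rm loc}$.

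For any function $w'$ with $|w'|\le2\mu$, consider

$$\mathcal C_r[w'](x)=\int\big(e(x)-e(y)\big)\nabla\rho_r(x-y)\,w'(y)\,dy.$$

This is the expression in Lemma 5, with $a=e$. Since $\xi=e$ on $\{\mu>0\}$, estimates (13) and (19) give

$$\|\mathcal C_r[w']\|_{L^1(Z)}\le\frac Cr\int_{Z'}\sqrt{\beta_r}\,|w'|\,dy\le C\|w'\|_{L^1}^{1/2},$$

where $Z'\subset\Omega$ is a compact neighbourhood of $Z$. Apply this bound to $w1_{\{|w|>M\}}$, apply Lemma 5 to $w1_{\{|w|\le M\}}$, and let $M\to\infty$. We obtain

$$e\nabla\bar w_r=\mathcal C_r[w]\to-w\operatorname{Div}e\quad\text{in }L^1_{\rm loc}.$$

Therefore, for each bounded $\phi\in C^1(\mathbb R)$ with bounded derivative,

$$\operatorname{Div}(\phi(w)e)=\big(\phi(w)-w\phi'(w)\big)\operatorname{Div}e.$$

Choose such functions $\phi_i$ with $\phi_i(0)=0$, $|\phi_i'|\le1$ and $\phi_i'(s)\to\operatorname{sign}s$ for $s\ne0$. Dominated convergence gives $\operatorname{Div}(|w|e)=0$. By Corollary 14, $w=0$.

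(iv) *Convergence.* By Proposition 8 and uniqueness, the whole sequence $\{\tau_n\}$ converges weakly-$*$ in $\Omega$ to the locking stress $\mu e$. By (18) with $v=u_n$ and (32) with $v=u$,

$$k_n\int_\Omega|\tau_n|\,dx\le\int_\Omega\tau_n\cdot\varepsilon(u_n)\,dx\ \to\ L(u)=k\int_\Omega\mu\,dx.$$

Together with lower semicontinuity, this proves the convergence of the norms. Hence no mass escapes to $\Gamma$, and all test fields in $C(\overline\Omega;\mathbb S^d)$ are allowed. □

**(d) Lipschitz concentration surfaces.** A surface along which the stress concentrates cannot have a crease.

**Corollary 16** *Let $d=3$. If a locking stress concentrates along the graph $S\subset\Omega$ of a Lipschitz function $\phi$, defined on an open subset of $\mathbb R^2$, then $\phi\in H^2_{\rm loc}$.*

*Proof* By Theorem 11(b), $N\otimes N=I-2\xi^2$ at $\mathcal H^2$-a.e. point of $S$. Since $|N_3|$ is bounded away from zero, $\nabla\phi$ is a Lipschitz function of $\xi$. Estimate (25) and the inequality $m\ge c\,\mathcal H^2\llcorner S$ then bound the difference quotients of $\nabla\phi$ in $L^2_{\rm loc}$. □

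## 5 An Application in Contact Mechanics

We now show that, for small pieces of analytic surfaces, the condition in Theorem 12 is also sufficient. In this section $d=3$, the operator $\mathcal A$ is linear and positive definite with constant coefficients, $k,g>0$ are given, $F=0$ and $j_\nu=0$.

**Theorem 17** *Let $x_0$ be a point of a real-analytic isothermic surface. Then there exist*

- *a neighbourhood $S$ of $x_0$ in the surface, carrying the field $T$ of Proposition 7(b), and a function $0\le\psi\in C_c^\infty(S)$ equal to $1$ near $x_0$,*
- *a smooth bounded domain $\Omega\ni x_0$, with a partition of $\Gamma$ into three parts of positive measure,*
- *loads $f_0\in C^\infty(\overline\Omega)^3$ and $f_2\in C^\infty(\Gamma)^3$,*

*with the following properties. The solution $u$ of Problem $\mathcal Q$ is smooth in $\overline\Omega$. For every choice of penalty data satisfying (9),*

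$$\sigma_n\ \overset{*}{\rightharpoonup}\ \mathcal A\varepsilon(u)\,dx+\psi\,T\,\mathcal H^2\llcorner S\qquad\text{as measures on }\overline\Omega.$$

*Moreover, no integrable stress satisfies, together with $u$, the law (1) and the weak form of (2) with the condition $\sigma\nu=f_2$ on $\Gamma_2$.*

The proof requires a displacement which is locked on $S$ and nowhere else.

**Lemma 18** *There is an analytic vector field $v$ on a neighbourhood $U\subset\mathbb R^3$ of $x_0$ such that $\varepsilon^D(v)=T/|T|$ on $S\cap U$ and $|\varepsilon^D(v)|<1$ in $U\setminus S$.*

*Proof* Conformal coordinates on an analytic surface are harmonic, and therefore analytic. Rotate the curvature-line coordinates by $\pi/4$ and rescale them, so that $X(0)=x_0$, $\Lambda(0)=1$ and

$$\xi:=\frac{T}{|T|}=\frac1{\sqrt2}(a_1\otimes a_1-a_2\otimes a_2),\qquad a_i=\Lambda^{-1/2}X_i.$$

We use the coordinates $(y,z)\mapsto X(y)+zN(y)$.

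(i) *Reduction to the surface.* The map $a\mapsto(a\otimes N+N\otimes a)^DN=a+\frac13(a\cdot N)N$ is invertible. By the Cauchy–Kovalevskaya theorem, each analytic field $w=w_1a_1+w_2a_2+w_3N$ on $S$ has a unique local analytic extension $v$ such that $q=\varepsilon^D(v)$ satisfies $qN=0$. We look for $w$ such that

$$q=\xi\quad\text{and}\quad\xi\cdot\partial_zq=0\quad\text{on }S,\tag{33}$$

$$\xi\cdot\partial_z^2q+|\partial_zq|^2<0\quad\text{at }x_0.\tag{34}$$

These conditions suffice, because (33) implies

$$|q|^2=1+z^2\big(\xi\cdot\partial_z^2q+|\partial_zq|^2\big)\big|_{z=0}+O(|z|^3).$$

(ii) *Solution of (33).* Below, $\ell_i$ stands for various linear differential operators on $S$ of order at most $i$, with analytic coefficients. On $S$, the equation $qN=0$ gives

$$\partial_zv=\ell_1(w),\qquad a_i\cdot\partial_zv=-\Lambda^{-1/2}\partial_iw_3+\ell_0(w).$$

Consequently,

$$\xi\cdot\partial_zq=\xi\cdot\nabla(\partial_zv)+\ell_1(w)=-\frac{\partial_1^2w_3-\partial_2^2w_3}{\sqrt2\,\Lambda}+\ell_1(w).$$

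The tensor $q$ is tangential and trace free, so it is determined by $q_{11}-q_{22}$ and $q_{12}$. Hence (33) is equivalent to a system of the form

$$\partial_1w_1-\partial_2w_2=\sqrt{2\Lambda}+\ell_0(w),\qquad\partial_1w_2+\partial_2w_1=\ell_0(w),\qquad\partial_1^2w_3-\partial_2^2w_3=\ell_1(w).\tag{35}$$

Use the first two equations to eliminate $\partial_1w_1$ and $\partial_1w_2$ from the third. The system is then in Cauchy–Kovalevskaya form with respect to $y_1$, so it has an analytic solution $w$.

(iii) *Enforcing (34).* Let $\tilde w$ solve the homogeneous version of (35), with the data

$$\tilde w_1+i\tilde w_2=(iy_2)^3,\qquad\tilde w_3=\partial_1\tilde w_3=0\qquad\text{on }\{y_1=0\},$$

and let $\tilde v$ be its extension from step (i). In both Cauchy problems, the lowest-order homogeneous Taylor term solves the principal part of the system with coefficients frozen at the origin. By uniqueness for these constant coefficient problems,

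$$\tilde w_1+i\tilde w_2=(y_1+iy_2)^3+O(|y|^4),\qquad \tilde w_3=O(|y|^4),$$

and, in the frame at $x_0$, the lowest-order term of $\tilde v$ is

$$P=\big(y_1^3-3y_1y_2^2-3y_1z^2,\ \ 3y_1^2y_2-y_2^3+3y_2z^2,\ \ 3z(y_1^2-y_2^2)\big).$$

Indeed, $P$ has the required values at $z=0$, and a direct computation in Cartesian coordinates gives $\varepsilon^D(P)=-3z^2\operatorname{diag}(1,-1,0)$.

It follows that $\tilde q=\varepsilon^D(\tilde v)$ satisfies $\partial_z\tilde q=0$ and $\xi\cdot\partial_z^2\tilde q=-6\sqrt2$ at $x_0$. Replacing $w$ by $w+M\tilde w$ preserves (33), and gives (34) for large $M$. □

*Proof of Theorem 17* (i) *The domain.* Choose Cartesian coordinates $(x',x_3)$ centred at $x_0$ in which the surface is locally a graph $x_3=\phi(x')$. Put $\zeta=x_3-\phi(x')$. For small $\delta>0$, Lemma 18 holds with

$$U=\{|x'|<4\delta,\ |\zeta|<4\delta\},\qquad S=U\cap\{\zeta=0\}.$$

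Take $b\in C_c^\infty(\{|x'|<\delta\})$ with $0\le b\le\delta$ and $b(0)>0$. Choose a smooth domain $\Omega\Subset U$ such that

$$\Omega\cap\{|x'|<3\delta\}=\{|x'|<3\delta,\ -\delta<\zeta<b(x')\}.$$

Thus $S$ passes through the interior of $\Omega$ near $x_0$, and lies on $\Gamma$ for $\delta\le|x'|<3\delta$.

Let $\psi\ge0$ be smooth, compactly supported in $\{|x'|<3\delta\}$, and equal to $1$ on $\{|x'|\le2\delta\}$. Put $\tau^0=\psi T\,\mathcal H^2\llcorner S$ and $h_0=-T\nabla\psi$. Extended by zero, $h_0$ is a smooth nonzero field on $\Gamma$. Since $T$ is self-equilibrated,

$$\int\nabla w\cdot d\tau^0=\int_\Gamma h_0\cdot w\,da\qquad\text{for all smooth }w.\tag{36}$$

(ii) *The data.* Fix $x_*\in\Gamma\setminus S$. For each $\epsilon>0$, a logarithmic cutoff provides a smooth function $\theta$ with values in $[0,1]$ which vanishes near $x_*$, equals $1$ outside $B_\epsilon(x_*)$, and satisfies $|\nabla\theta(x)|\le\epsilon/|x-x_*|$. With $v$ from Lemma 18, let

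$$u=k\,\theta\,\big(v-v(x_*)\big).$$

In $B_\epsilon(x_*)$ we have $|\varepsilon^D(u)|\le k|\varepsilon^D(v)|+C\epsilon$. So, for small $\epsilon$,

$$\varepsilon^D(u)=k\,T/|T|\ \text{ on }S,\qquad|\varepsilon^D(u)|<k\ \text{ in }\overline\Omega\setminus S.\tag{37}$$

Let $\Gamma_1$ and $\Gamma_3$ be disjoint small discs in $\Gamma$, whose closures lie in the neighbourhood of $x_*$ where $u=0$. Let $\Gamma_2$ be the rest of $\Gamma$. Define

$$f_0=-\operatorname{Div}\mathcal A\varepsilon(u),\qquad f_2=(\mathcal A\varepsilon(u))\nu+h_0.$$

Then $u\in K$, and

$$\langle f,w\rangle=\int_\Omega\mathcal A\varepsilon(u)\cdot\varepsilon(w)\,dx+\int_\Gamma h_0\cdot w\,da\qquad\forall\,w\in V.\tag{38}$$

(iii) *The field $u$ solves Problem $\mathcal Q$.* Let $w\in K$. For a small fixed $c>0$ and small $s>0$, the field $w^s(x)=\bar w_{cs}(x',x_3-s)$ is smooth near the support of $\tau^0$, and $|\varepsilon^D(w^s)|\le k$ there. As $s\to0$, these fields converge to $w$ in $H^1$ on the lower side of that support. Hence their traces converge on the support of $h_0$, and (36) gives

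$$\int_\Gamma h_0\cdot w\,da\le k\,|\tau^0|(\overline\Omega)=\int_\Gamma h_0\cdot u\,da.$$

In view of (38), this is (3).

(iv) *The limit of the stresses.* Let $\tau$ be a weak-$*$ limit point of $\{\tau_n\}$ in the space of measures on $\overline\Omega$. Since $\varepsilon^D(u)$ is continuous on $\overline\Omega$, inequality (17) with the test field $u$ gives

$$k\,|\tau|(\overline\Omega)\le\int\varepsilon^D(u)\cdot d\tau.$$

By (37), $\tau$ is a membrane stress on $S$, supported in the compact set $S\cap\overline\Omega$.

By (18), (36) and (38), $\int\nabla w\cdot d(\tau-\tau^0)=0$ for every smooth $w$ vanishing near $\overline{\Gamma_1\cup\Gamma_3}$. This set is disjoint from $S$, so $\tau-\tau^0$ is self-equilibrated on $S$. It has compact support in the open disc $S$, and Proposition 7(a) gives $\tau=\tau^0$. The whole sequence therefore converges as stated.

Finally, by (37), an integrable stress satisfying (1) equals $\mathcal A\varepsilon(u)$ almost everywhere. Its traction on $\Gamma_2$ is $f_2-h_0$, which differs from $f_2$. □

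These results have a direct mechanical reading. As the penalty material stiffens, part of the load may move into thin layers which work in pure shear. In the limit, these layers take no load from the interior of the body (Theorem 11), and they must be fed from the unclamped boundary (Corollary 14). A smooth layer with density bounded from below must be isothermic (Theorem 12). Theorem 17 shows that neither smooth data nor a smooth limit displacement prevents such layers, so convergence of computed displacements does not imply that the computed stresses stay bounded.

Two questions are not settled here. We have not shown that the diffuse part $\tau^{\rm s}-\tau\llcorner R$ is a superposition of isothermic membranes. We also do not know whether the stress of a clamped three-dimensional body belongs to $L^p$ for some $p>1$.

## References

1. Arroyo-Rabasa, A., De Philippis, G., Hirsch, J., Rindler, F.: Dimensional estimates and rectifiability for measures satisfying linear PDE constraints. Geom. Funct. Anal. **29**, 639–658 (2019)
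2. Beck, L., Bulíček, M., Málek, J., Süli, E.: On the existence of integrable solutions to nonlinear elliptic systems and variational problems with linear growth. Arch. Ration. Mech. Anal. **225**, 717–769 (2017)
3. Brézis, H.: Multiplicateur de Lagrange en torsion élasto-plastique. Arch. Ration. Mech. Anal. **49**, 32–40 (1972)
4. Demengel, F.: Relaxation et existence pour le problème des matériaux à blocage. RAIRO Modél. Math. Anal. Numér. **19**, 351–395 (1985)
5. Demengel, F., Suquet, P.: On locking materials. Acta Appl. Math. **6**, 185–211 (1986)
6. De Pascale, L., Evans, L.C., Pratelli, A.: Integral estimates for transport densities. Bull. Lond. Math. Soc. **36**, 383–395 (2004)
7. De Philippis, G., Rindler, F.: On the structure of $\mathcal A$-free measures and applications. Ann. Math. **184**, 1017–1039 (2016)
8. DiPerna, R.J., Lions, P.-L.: Ordinary differential equations, transport theory and Sobolev spaces. Invent. Math. **98**, 511–547 (1989)
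9. Duvaut, G., Lions, J.-L.: Les inéquations en mécanique et en physique. Dunod, Paris (1972)
10. Lam, W.Y., Pinkall, U.: Isothermic triangulated surfaces. Math. Ann. **368**, 165–195 (2017)
11. Prager, W.: On ideal locking materials. Trans. Soc. Rheol. **1**, 169–175 (1957)
12. Rivière, T.: Variational principles for immersed surfaces with $L^2$-bounded second fundamental form. J. Reine Angew. Math. **695**, 41–98 (2014)
13. Rodrigues, J.F., Santos, L.: Variational and quasi-variational inequalities with gradient type constraints. arXiv:1809.02059 (2018)
14. Rodrigues, J.F., Santos, L.: Variational and quasi-variational solutions to thick flows. arXiv:2601.15206 (2026)
15. Smyth, B.: Soliton surfaces in the mechanical equilibrium of closed membranes. Commun. Math. Phys. **250**, 81–94 (2004)
16. Sofonea, M.: A nonsmooth static frictionless contact problem with locking materials. Anal. Appl. **16**, 851–874 (2018)
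17. Stein, E.M.: Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals. Princeton University Press, Princeton (1993)
18. Xiao, Y.B., Sofonea, M.: Generalized penalty method for elliptic variational–hemivariational inequalities. Appl. Math. Optim. **83**, 789–812 (2021)
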